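# The Optimal Time of a Peak over a Long Horizon, for a Class of Stable Infinite Dimensional Systems

Claude

*Autonomous unpublished manuscript*

**Summary.** We locate the globally optimal time $\tau$ at which a reward should be collected, as the horizon $T$ tends to infinity. The running cost is the energy of the control, and the free dynamics has a globally exponentially stable equilibrium. Further regularity, spectral and controllability assumptions are made; they hold for the Burgers and two-dimensional Navier–Stokes equations, without smallness of the data. For a generic initial state, energy budget and linear perturbation of the rewards, one of $\tau$, $\tau-T/2$ and $T-\tau$ converges. For hybrid systems with generic data, each phase either has a convergent duration or receives a share of the horizon proportional to its relaxation time. For the two equations above, started at rest and with a quadratic terminal penalty, no genericity is needed: if a peak is worth producing, the limit points of $\tau/T$ are finitely many ratios formed from eigenvalues.

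## 1 Introduction

We study the problem
$$
\max_{\tau\in[0,T],\,u}\ -\frac\alpha2\int_0^T\|u\|^2dt+\phi_1(y(\tau))+\phi_2(y(T)),\qquad \dot y=f(y,u),\quad y(0)=y_0,\quad \int_0^T\|u\|^2dt\le\gamma, \tag{1}
$$
where $\alpha,\gamma>0$. Since $\tau$ is free, the second term is the peak of $\phi_1$ along the trajectory. We also study the hybrid version
$$
\max_{0=\tau_0\le\dots\le\tau_K=T,\ u}\ -\frac\alpha2\int_0^T\|u\|^2dt+\sum_{k=1}^K\phi_k(y(\tau_k)),\qquad \dot y=f_k(y,u)\ \text{ on }(\tau_{k-1},\tau_k), \tag{2}
$$
with the same initial condition and budget.

Court, Kunisch and Pfeiffer [4,5] derived first and second-order optimality conditions for such problems by a change of the time variable. Their algorithm starts by default from $\tau=T/2$. They observe that it only finds a critical point, and that one may need to know beforehand an interval containing the optimal time.

We provide such intervals for long horizons. Each regime is assumed to have a globally exponentially stable equilibrium, with slowest decay rate $\lambda_k$, and to satisfy **A1**–**A5** below.

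- For generic data, in dimension at least two, there is a nonempty set $\Sigma$ of phases such that all global maximizers of (2) satisfy
$$
\tau_k-\tau_{k-1}=\theta_kT+c_k+o(1),\qquad \theta_k=\frac{\lambda_k^{-1}}{\sum_{j\in\Sigma}\lambda_j^{-1}}\ \ (k\in\Sigma),\qquad \theta_k=0\ \ (k\notin\Sigma) \tag{3}
$$
(Theorem 2). In (1), the peak thus occurs at the start, in the middle or at the end. The middle is excluded if the slowest modes oscillate.
- The constants $c_k$ are given by a formula, in terms of a problem which does not involve $T$ (Theorem 1).
- For the Navier–Stokes, Burgers and heat equations started at rest, with a quadratic terminal penalty and a profitable peak, $\tau$ stays within $O(1)$ of finitely many times $\mu'T/(\mu+\mu')$, where $\mu,\mu'$ are eigenvalues (Theorem 3).

The middle case occurs on an open set of data for the Burgers equation. A nongeneric example gives $T/5$.

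Turnpike theorems [13,17] show that optimal trajectories spend most of the time near a steady state; see [18] for the Navier–Stokes equations and [16] for a recent global result on the Burgers equation. They do not locate an excursion that can be moved at an exponentially small cost. The idea that exponentially weak interactions fix the positions of transitions comes from dynamical systems [3,11]. Miller [12] applies it, by matched asymptotics, to a scalar control problem. The variational use of oscillating tails appears in [2]. To our knowledge, the laws above for global maximizers are new, even for ordinary differential equations.

We do not treat systems with several equilibria, conservative systems such as the Lotka–Volterra example of [4], or tracking costs with nonlinear dynamics. The remainders are obtained by compactness and are not explicit.

Section 2 gives the setting and the limit problem. Long phases are analyzed in section 3, and generic data in section 4. Section 5 treats trajectories starting at rest, and section 6 contains illustrations.

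**Notation.** The constants $C,c>0$ do not depend on the horizon or on the index of a sequence. Norms without a subscript are those of $X$, $U$, or $L^2$ in time for controls.

## 2 Formulation of the problem

### 2.1 Setting

Let $Y\subset X\subset Y'$ be a Gelfand triple of separable Hilbert spaces with compact embeddings, and let $U$ be a separable Hilbert space. The regimes have the form
$$f_k(\bar y_k+z,u)=-\Lambda_kz+N_k(z)+B_ku,$$
where $\bar y_k\in Y$, $\Lambda_k\in\mathcal L(Y,Y')$ is symmetric and coercive, $N_k(0)=0$ and $B_k\in\mathcal L(U,X)$. When a single regime is discussed, we drop $k$ and translate $\bar y_k$ to the origin. For a bounded interval $I$, set
$$W=L^2(I;Y)\cap H^1(I;Y'),\qquad \hat W=L^2(I;D(\Lambda))\cap H^1(I;X).$$
Their norms include the supremum norms in $X$ and $Y$, respectively. The adjoint equation along a trajectory $y$ is
$$-\dot p+\Lambda p=N'(y)^*p. \tag{4}$$

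We assume the following for each regime.

**A1.** $N$ is $C^2$ from $Y$ to $Y'$ and from $W$ to $L^2(I;Y')$. The state equation is uniquely solvable in $W$ for initial values in $X$ and controls in $L^2(I;U)$. So is its linearization at any element of $W$, for data in $X\times L^2(I;Y')$.

**A2.** Solutions starting in $Y$ belong to $\hat W$. Moreover $N'(0)\in\mathcal L(Y,X)$, and for $y,\tilde y\in D(\Lambda)$ in a bounded subset of $Y$,
$$\|N'(y)-N'(\tilde y)\|_{\mathcal L(Y,X)}\le C\|y-\tilde y\|_Y^{1/2}\|\Lambda(y-\tilde y)\|^{1/2}.$$

**A3.** Every solution satisfies
$$\|y(t)\|^2\le Ce^{-ct}\|y(0)\|^2+C\int_0^te^{-c(t-s)}\|u(s)\|^2ds. \tag{5}$$
If initial values and controls converge weakly, the solutions converge in $C([\delta,L];X)$ for $0<\delta<L$. One can take $\delta=0$ if the initial values converge strongly.

**A4.** Let $A=\Lambda-N'(0)$, and let $\lambda>0$ be the smallest real part of its eigenvalues. The eigenvalues with real part $\lambda$ are semisimple. Either $\lambda$ is the only one (a *real* regime), or none is real (an *oscillating* regime). Their spectral projection is denoted by $\Pi$.

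**A5.** Along a trajectory with a bounded control, a solution of (4) with $B^*p=0$ on an interval vanishes identically.

Fix $\phi_k\in C^2(X)$ and consider the rewards $\Phi_k=\phi_k+\langle\xi_k,\cdot\rangle$. The *data* are
$$d=(y_0,\xi,\gamma)\in\mathcal D:=Y\times X^K\times(0,\infty).$$

We use the following form of backward uniqueness [1,9].

**(BU)** Let $v\in\hat W$ satisfy $\|\dot v+\Lambda v\|\le m(t)\|v\|_Y$ with $m\in L^2$. If $v$ vanishes at the final time, then $v=0$. If the inequality holds on $(0,\infty)$ with $m\in L^2(0,\infty)$ and $v\neq0$, then $\|v(t)\|\ge ce^{-Ct}$.

The same statement with $(Y',X)$ in place of $(X,Y)$ applies to (4) in reversed time.

### 2.2 Comments on the functional framework

Consider the Navier–Stokes equations in a smooth, bounded, connected planar domain, with the no-slip condition and a force acting on a nonempty open set $\omega$. Here $A=\Lambda$ is the Stokes operator, so the regime is real.

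Assumption **A1** is checked in [4]. Assumption **A2** follows from the theory of strong solutions [15] and from
$$\|y\cdot\nabla z+z\cdot\nabla y\|\le C(\|y\|_{L^\infty}+\|\nabla y\|_{L^4})\|z\|_Y.$$
The energy inequality gives (5). For weakly convergent data, the solutions converge in $L^2(I;X)$ by the Aubin–Lions lemma. The energy estimate for their difference, started at a time where they converge strongly, gives the rest of **A3**.

For bounded controls, $y$ is bounded and $\dot y\in L^2(I;X)$ on interior time intervals. The Carleman inequality of [6] then gives **A5**, together with (BU). At $y=0$ it gives
$$\|e^{-\Lambda}\psi\|^2\le C\int_0^1\|B^*e^{-t\Lambda}\psi\|^2dt. \tag{6}$$

The same arguments, with [8] in place of [6], cover the heat equation and the Burgers equation
$$\dot y=\nu y_{xx}-yy_x+\mathbf 1_\omega u\ \text{ in }(0,1),\qquad y(t,0)=y(t,1)=0. \tag{7}$$

### 2.3 Transformation of the problem

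We give each phase its own clock, which stops at $0$, and we allow infinite durations. A *process* is a family $w=(L_k,u_k)_{k\le K}$, where $L_k\in[0,\infty]$ and $u_k\in L^2(-\infty,0;U)$ vanishes before $-L_k$.

Put $x_0=y_0$. Let $y_k$ solve regime $k$ on $(-L_k,0)$, with $y_k(-L_k)=x_{k-1}$ if $L_k<\infty$ and $y_k(-\infty)=\bar y_k$ otherwise. Set $x_k=y_k(0)$. For $T\in(0,\infty]$, consider
$$
\max\ J(w)=\sum_k\Phi_k(x_k)-\frac\alpha2\mathcal E(w)\quad\text{subject to}\quad \sum_kL_k=T,\quad \mathcal E(w):=\sum_k\|u_k\|^2\le\gamma. \tag{$P_T$}
$$
For finite $T$ this is (2), with rewards $\Phi_k$.

Let $S(x,v)$ be the time-one map of a regime, where $v\in L^2(0,1;U)$. By **A1** and the implicit function theorem, $S$ is $C^2$, and $S_x(0,0)=e^{-A}$.

**Lemma 1.**

(i) An infinite phase has a unique trajectory, and its endpoint is a $C^2$ function of the control.

(ii) The states $x_k$ are continuous under convergence of $y_0$ and of the durations, together with weak convergence of the controls.

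(iii) Each $(P_T)$ has a maximizer. If $d_n\to d$ and $T_n\to\infty$ in $(0,\infty]$, then corresponding maximizers $w^n$ have a subsequence converging to a maximizer of $(P_\infty)$, with strong convergence of the controls.

*Proof.* (i) The spectral radius of $e^{-A}$ is less than one. For small controls, the implicit function theorem therefore solves $y_{j+1}=S(y_j,v_j)$, $j<0$, in $\ell^2$. Apply this to the tail of the control and continue forward. Uniqueness holds because $S(\cdot,v)$ is a contraction near the origin for an equivalent norm.

(ii) We argue by induction on $k$. A finite limit duration is covered by **A3**. Otherwise, (5), **A3** and a diagonal argument give a bounded limit trajectory on $(-\infty,0]$. By (5), it satisfies
$$\|y(t)\|^2\le C\int_{-\infty}^t\|u\|^2ds, \tag{8}$$
so it is the trajectory of (i).

(iii) By (ii), $J$ is upper semicontinuous on a compact set. The value of $(P_\infty)$ is approached by sharing the available time among the infinite phases of a maximizer, and by truncating and rescaling its controls. Hence any weak limit $w$ of $w^n$ is a maximizer, and $J(w^n)\to J(w)$. As $\alpha>0$, the energies converge. ∎

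**Lemma 2.** For a maximizer of $(P_T)$, let $p_k$ solve (4) on phase $k$, with
$$p_k(0)=\nabla\Phi_k(x_k)+p_{k+1}(-L_{k+1}).$$
The last term is omitted if $k=K$ or $L_{k+1}=\infty$. Then there is $\beta\ge\alpha$, equal to $\alpha$ if $\mathcal E(w)<\gamma$, such that $\beta u_k=B_k^*p_k$. Moreover,
$$\langle p_k,\dot y_k\rangle-\frac\beta2\|u_k\|^2=h \tag{9}$$
almost everywhere on all finite phases, with a single constant $h$. If $T=\infty$, then $h=0$.

*Proof.* The gradient of the total reward with respect to $u_k$ is $B_k^*p_k$, so the first claim is the multiplier rule. Following [4], replace the dynamics on the finite phases by $\dot y=\sigma f_k(y,u)$, with $\sigma$ close to $1$ in $L^\infty$. Duration and energy become $\int\sigma$ and $\int\sigma\|u\|^2$. The derivative of the Lagrangian with respect to $\sigma$ is the left side of (9). The only additional constraint is $\int\sigma=T$, and it is absent if $T=\infty$. ∎

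## 3 Analysis of the long phases

### 3.1 Amplitudes

**Lemma 3.** Let $v_{j+1}=(e^{-A}+M_j)v_j+r_j$ for $0\le j<\ell$, with $\sum\|M_j\|\le C_0$. Put $\rho=\sum e^{\lambda j}\|r_j\|$. Then $e^{\lambda j}\|v_j\|\le C(\|v_0\|+\rho)$ and, for $m\le\ell$,
$$e^{\lambda\ell}\|v_\ell-e^{-(\ell-m)A}\Pi v_m\|\le C(\|v_0\|+\rho)\Big(e^{-c(\ell-m)}+\sum_{j\ge m}\|M_j\|\Big)+C\rho.$$
The same holds for $A^*$.

*Proof.* By **A4**, $\|e^{-jA}\|\le Ce^{-\lambda j}$ and $\|e^{-jA}(I-\Pi)\|\le Ce^{-(\lambda+c)j}$. Duhamel's formula and Gronwall's lemma give the first bound. Inserting it into Duhamel's formula started at $m$ gives the second. ∎

For the free solution starting at $x$, we have $\|M_j\|\le C\|y(j)\|$, which is summable by (5). Lemma 3 thus defines an amplitude $\zeta(x)\in\Pi X$ by
$$y(t)=e^{-tA}\zeta(x)+o(e^{-\lambda t}). \tag{10}$$
Here and below, noninteger times are reached by linearizing the flow over one more step.

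**Lemma 4.** Let $w^n\to w$ be as in Lemma 1(iii). Then $p_k^n(0)\rightharpoonup p_k(0)$ and $\beta_n\to\beta$. If $L_k=\infty$, then on phase $k$
$$\|p^n(t)\|+\|u^n(t)\|\le Ce^{\lambda t},\qquad \|y^n(t)\|\le C\big(e^{ct}+e^{-c(t+L^n)}\big). \tag{11}$$

*Proof.* We use downward induction on $k$; suppose that $p^n_k(0)\rightharpoonup p_k(0)$. If $L_k<\infty$, solutions of the linearized equations converge strongly. By duality, $p_k^n(-L_k^n)\rightharpoonup p_k(-L_k)$.

Let $L_k=\infty$. By (5) and strong convergence of the controls, state and control are uniformly small on $(-L^n+R,-R)$ when $R$ is large. There, each step of the adjoint is $e^{-A^*}+M_j$, with $\|M_j\|$ bounded by a multiple of their size. On the two end intervals the trajectories converge, so the steps are bounded. It follows that $\|p^n(t)\|\le Ce^{\lambda t/2}$.

Since $\beta_n\ge\alpha$, the control obeys the same bound, and (5) gives the bound on $y^n$. Now $\sum\|M_j\|$ is bounded, and Lemma 3 completes (11). In particular, the adjoint at the start of the phase tends to zero, which closes the induction.

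If $\mathcal E(w)<\gamma$, then eventually $\beta_n=\alpha$. Otherwise, pass to the limit in $\beta_nu^n=B^*p^n$ on an interval where $u\ne0$. ∎

Applied to a constant sequence, Lemmas 3 and 4 define, on each infinite phase of a maximizer, an amplitude $\eta_k\in\Pi_k^*X$:
$$p_k(t)=e^{tA_k^*}\eta_k+o(e^{\lambda_kt})\qquad(t\to-\infty).$$
The *coupling* across this phase is
$$a_k=\langle\eta_k,\zeta_k(x_{k-1})\rangle.$$

### 3.2 Sharing of the horizon

**Proposition 1.** In Lemma 4, suppose that $T_n<\infty$ and $L_k=\infty$. Then, with $L=L_k^n$ and $\zeta=\zeta_k(x_{k-1})$,
$$h_n=-\langle\eta,Ae^{-LA}\zeta\rangle+o(e^{-\lambda L}).$$

*Proof.* Let $t_n=-L+\lfloor L/3\rfloor$ and $I_n=(t_n,t_n+1)$. Apply Lemma 3 to the adjoint, from $0$ down to $I_n$. By (11), $\sum_{j\ge m}\|M_j\|\le Ce^{-cm}+o(1)$. Also $\Pi^*p^n(-m)\to\Pi^*p(-m)$, as $\Pi$ has finite rank. Letting $n$ and then $m$ tend to infinity, we obtain
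$$p^n(t)=e^{tA^*}\eta+o(e^{\lambda t})\quad\text{on }I_n. \tag{12}$$

Apply Lemma 3 to the state, from $-L$ up to $t_n$. The control contributes $\|r_j\|\le Ce^{-\lambda(L-j)}$, so $\rho=O(e^{-\lambda L/3})$. In the same way,
$$y^n(t)=e^{-(t+L)A}\zeta+o(e^{-\lambda(t+L)})\quad\text{on }I_n.$$

By **A1**, the last expansion holds in $W$ on $I_n$, and by duality (12) holds in $L^2(I_n;Y)$. Finally, $\beta_n\|u^n\|^2=\beta_n^{-1}\|B^*p^n\|^2=O(e^{-4\lambda L/3})$ on $I_n$. Integrate (9) over $I_n$. ∎

**Theorem 1.** Assume **A1**–**A4**. Let $w^n\to w$ be as in Lemma 1(iii), with $T_n<\infty$. Put $\Sigma=\{k:L_k=\infty\}$, and suppose that $a_k\ne0$ for all $k\in\Sigma$. Let $\theta_k$ be as in (3), and set $b_k=\lambda_k^{-1}\log(\lambda_k|a_k|)$. Then $L_k^n\to L_k$ for $k\notin\Sigma$, and
$$L_k^n=\theta_k\Big(T_n-\sum_{j\notin\Sigma}L_j-\sum_{j\in\Sigma}b_j\Big)+b_k+o(1)\qquad(k\in\Sigma). \tag{13}$$
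If $|\Sigma|\ge2$, every regime in $\Sigma$ is real and has $a_k<0$.

*Proof.* For $|\Sigma|=1$, (13) is the constraint on the total duration. Let $|\Sigma|\ge2$ and $k\in\Sigma$.

Give phase $k$ a large finite duration $L$, and keep its control only on $(-m,0)$, where $m=\lfloor2L/3\rfloor$. The new process is admissible for $(P_\infty)$, and its energy has not increased. By (8) and (10), the state at time $-m$ changes by
$$e^{-(L-m)A}\zeta+o(e^{-\lambda(L-m)}).$$

Start a trajectory at time $-m$ from any point between the old and new states. As $L\to\infty$, these trajectories converge to $y_k$ on bounded intervals. By (5), they are bounded by $Ce^{ct}+o(1)e^{-c(t+m)}$. The argument for (12) therefore shows that the gradient of the total reward with respect to the starting point is $e^{-mA^*}\eta+o(e^{-\lambda m})$, uniformly. By the mean value theorem and maximality,
$$\langle\eta,e^{-LA}\zeta\rangle\le o(e^{-\lambda L}).$$

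In an oscillating regime, $e^{\lambda L}\langle\eta,e^{-LA}\zeta\rangle$ is a nonzero trigonometric polynomial with mean zero. Its upper limit is positive, a contradiction. So the regime is real and $a_k<0$.

Proposition 1 now reads $h_n=\lambda_k|a_k|e^{-\lambda_kL_k^n}(1+o(1))$, that is,
$$L_k^n=b_k+\lambda_k^{-1}\log(1/h_n)+o(1).$$
Summing over $\Sigma$ determines $\log(1/h_n)$ and gives (13). ∎

For problem (1) with $\Sigma=\{1,2\}$, the formula is
$$\tau=\frac T2+\frac1{2\lambda}\log\frac{\langle\eta_1,\zeta(y_0)\rangle}{\langle\eta_2,\zeta(x_1)\rangle}+o(1). \tag{14}$$
Thus the initial state has an effect of order one at time $T/2$. In linear-quadratic problems without a free time, this effect decays exponentially [10].

## 4 Generic data

We show that, generically, $(P_\infty)$ has a single maximizer and that its couplings do not vanish.

### 4.1 The Hamiltonian system

On each phase, a maximizer solves
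$$\dot y+\Lambda y=N(y)+\beta^{-1}BB^*p,\qquad -\dot p+\Lambda p=N'(y)^*p. \tag{15}$$

**Lemma 5.** Consider solutions of (15) in $\hat W\times W$ on $[a,b]$.

(i) A solution is determined by its value at $b$. The same holds for the linearized system.

(ii) If $\rho$ is Lipschitz and vanishes at $a$ and $b$, then $\rho(\dot y,\dot p)$ belongs to $\hat W\times W$ and vanishes at $b$. The pair $(\dot y,\dot p)$ solves the linearized system in $(a,b)$.

*Proof.* Let $(z,q)$ be a difference of two solutions, or a linearized solution, with additional sources $(r,r')$. By **A2** and Gronwall's lemma, on any subinterval $[t,s]$,
$$\|z\|_{\hat W}\le C\big(\|z(t)\|_Y+\|q\|_{L^2X}+\|r\|_{L^2X}\big),\qquad \|q\|_W\le C\big(\|q(s)\|+\|z\|_{\hat W}+\|r'\|_{L^2Y'}\big).$$
Since $\|q\|_{L^2X}\le\sqrt{s-t}\,\|q\|_W$, on short intervals we get
$$\|z\|_{\hat W}+\|q\|_W\le C\big(\|z(t)\|_Y+\|q(s)\|+\|r\|_{L^2X}+\|r'\|_{L^2Y'}\big). \tag{16}$$

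(i) If $(z,q)(b)=0$, then (16) gives $\|q(t)\|\le C\|z(t)\|_Y$ near $b$. So (BU) applies to $z$, and $(z,q)$ vanishes near $b$. Repeat the argument.

(ii) By a partition of unity we may take $[a,b]$ short. The pair $(y,p)(t+\varepsilon\rho(t))$ has the same endpoint values as $(y,p)$, and it solves (15) with sources of size $O(\varepsilon)$. By (16), its difference quotients are bounded in $\hat W\times W$. Their weak limit is $\rho(\dot y,\dot p)$. We may then differentiate (15). ∎

**Lemma 6.**

(i) The map $\zeta$ is $C^1$, and its derivative is onto $\Pi X$ at each point of $Y$.

(ii) Consider sufficiently small solutions of (15) on $(-\infty,0]$ which tend to zero at $-\infty$, with $\beta$ near a given value. Their amplitude $\eta$ is a $C^1$ function of $(p(0),\beta)$, whose derivative in $p(0)$ is onto $\Pi^*X$. A linearized solution $(z,q)$ which tends to zero at $-\infty$ and has $q(0)=0$ vanishes.

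*Proof.* (ii) At the integers $j<0$, the system reads
$$y_{j+1}=S(y_j,v_j),\qquad p_j=S_x(y_j,v_j)^*p_{j+1},\qquad \beta v_j=S_v(y_j,v_j)^*p_{j+1}.$$
For given $p_0$, its linearization at zero is triangular. It is invertible both on sequences tending to zero and on sequences of size $O(e^{3\lambda j/4})$. The implicit function theorem gives uniqueness in the first space, also for the linearized system, and $C^1$ dependence in the second. Furthermore,
$$\eta=\Pi^*p_0+\sum_{j<0}e^{-jA^*}\Pi^*\big(S_x(y_j,v_j)-e^{-A}\big)^*p_{j+1}.$$
The terms and their derivatives are $O(e^{\lambda j/2})$. So $\eta$ is $C^1$, with derivative $\Pi^*$ at zero.

(i) The same argument for $y_{j+1}=S(y_j,0)$, $j\ge0$, treats small $x$. In general $\zeta(x)=e^{RA}\zeta(y(R))$, and $x\mapsto y(R)$ has a derivative with dense range, by (BU) for the adjoint. ∎

### 4.2 Variations of a maximizer

Call a maximizer of $(P_\infty)$ *reduced* if $x_{k-1}\ne\bar y_k$ whenever $L_k<\infty$.

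Fix which durations are zero, finite and positive, or infinite. Rescale the phases of the second kind to $(-1,0)$, as in [4]. Processes of this type form an open subset of a Hilbert space, on which
$$\mathcal X=(x_1,\dots,x_K)\qquad\text{and}\qquad \mathbf L=\sum_k\Phi_k(x_k)-\frac\beta2\mathcal E$$
are $C^2$.

The total reward is weakly continuous. Its second variation is a uniform limit of second differences on bounded sets, so it is weakly continuous too, and is represented by a compact operator. Hence $\mathbf L_{ww}$ is Fredholm of index zero.

Choose an infinite phase $k$ and a time $-R$ before which Lemma 6(ii) applies. We introduce an auxiliary jump $e\in X$ of the state at this time. At $e=0$ we have $\mathbf L_e=p_k(-R)$.

**Lemma 7.** At a reduced maximizer, the equations
$$\mathbf L_{ww}\hat w+\mathbf L_{we}e=0,\qquad \mathcal X_w\hat w+\mathcal X_ee=0$$
imply $\hat w=0$ and $e=0$.

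*Proof.* Let $(z,q)$ be the resulting variation of $(y,p)$. The first equation gives $\beta\hat u=B^*q$. The second says that $z$ vanishes at all switching times. We go through the phases from the last to the first. At each stage $(z,q)(0)=0$, by the jump condition of Lemma 2. Phases of length zero pass this property on.

On a finite phase with $L>0$, Lemma 5(ii) shows that
$$(z,q)-\frac{\hat L}{L}\,t\,(\dot y,\dot p)$$
solves the linearization of (15) on $(-L,0]$ and vanishes at $0$. By Lemma 5(i), it is zero.

Suppose that $\hat L\ne0$. Then $\dot y=Lz/(\hat Lt)$ belongs to $W$ near $-L$ and vanishes at $-L$. In particular, $y$ is continuous in $Y$ there. By (9) with $h=0$, the control also vanishes at $-L$. The phase therefore starts at an equilibrium, which is $\bar y$ by (5). This is excluded for a reduced maximizer. So $\hat L=0$ and $(z,q)=0$.

On the chosen infinite phase, Lemma 5(i) gives $(z,q)=0$ after $-R$. Then $q(-R)=0$, and Lemma 6(ii) gives $(z,q)=0$ before $-R$. The jump $e$ of $z$ is thus zero. The other infinite phases are treated in the same way. ∎

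With $e=0$, Lemma 7 and the Fredholm property show that
$$\mathcal G:(\hat w,\hat\xi)\mapsto\mathbf L_{ww}\hat w+\mathcal X_w^*\hat\xi$$
is onto. Near a reduced maximizer, the set
$$\mathcal M=\{(w,\beta,y_0,\xi):\mathbf L_w=0\}$$
and its slices $\mathcal M_\beta$ at fixed $\beta$ are therefore $C^1$ manifolds. If $L_k=\infty$, then $x_k$ does not depend on $x_{k-1}$. So $\mathcal M_\beta$ is the product of an *earlier* factor, formed by $y_0$ and the variables of index less than $k$, and a *later* factor.

**Lemma 8.** Consider a reduced maximizer with $L_k=\infty$.

(i) The map $\eta_k$ is a submersion on $\mathcal M_\beta$ at this point.

(ii) If $\eta_k\ne0$, the derivative of $x_{k-1}$ along the earlier factor has dense range in $X$.

*Proof.* (i) Let $e$ be orthogonal to all variations of $p_k(-R)$. Then
$$\langle\mathbf L_{we}e,\hat w\rangle+\langle\mathcal X_ee,\hat\xi\rangle=0\quad\text{on }\ker\mathcal G.$$
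This functional thus lies in the range of $\mathcal G^*$, and Lemma 7 gives $e=0$. The variations of $p_k(-R)$ are dense, and Lemma 6(ii) concludes.

(ii) If all earlier durations vanish, then $x_{k-1}=y_0$ and the claim is clear. Otherwise, let $e$ be orthogonal to the range. As above, there is $\hat w$ with
$$\mathbf L_{ww}\hat w=(\partial_wx_{k-1})^*e,\qquad \mathcal X_w\hat w=0.$$
Hence $\langle\mathbf L_{ww}\hat w,\hat w\rangle=0$. Since $\mathbf L_w=0$, we also have $D\mathcal E\,\hat w=0$.

By **A5**, $u_k\ne0$. The process maximizes the reward on its energy level, so $\mathbf L_{ww}\le0$ on $\ker D\mathcal E$. Consequently $\mathbf L_{ww}\hat w$ is a multiple of $\nabla\mathcal E$. Its $u_k$-component vanishes, so the multiple is zero and $(\partial_wx_{k-1})^*e=0$. Apply **A5** on the last earlier phase of positive length to obtain $e=0$. ∎

### 4.3 The generic law

**Proposition 2.** Assume **A1**–**A5** and $\dim X\ge2$. For a residual set of data, $(P_\infty)$ has exactly one maximizer, and all its couplings are nonzero.

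*Proof.* *Step 1: passing from $\mathcal M$ to the data.* A maximizer has $\gamma=\mathcal E(w)$ or $\beta=\alpha$. The two maps
$$\mathcal M\to\mathcal D,\quad(w,\beta,y_0,\xi)\mapsto(y_0,\xi,\mathcal E(w)),\qquad\quad \mathcal M_\alpha\to Y\times X^K,\quad(w,y_0,\xi)\mapsto(y_0,\xi)$$
are $C^1$ and Fredholm of index zero. Their critical values are meager by the Sard–Smale theorem [14], and they are local diffeomorphisms at regular points. A closed subset of $\mathcal M$ with nowhere dense slices therefore corresponds to a meager set of data. By separability, it suffices to work in countably many neighborhoods of reduced maximizers.

*Step 2: the couplings.* By Lemma 8(i), Step 1 applies to $\{\eta_k=0\}$. Near a reduced maximizer with $\eta_k\ne0$, Lemmas 6(i) and 8(ii) show that $a_k$ is a submersion along the earlier factor. So Step 1 applies to $\{a_k=0\}$.

It also applies to the sets $\{x_{k-1}\in y_k([-j,0])\}$, $j\in\mathbb N$. Indeed, let $Q$ be a projection of rank two. Along the earlier factor, $Qx_{k-1}$ is an open map, while $Qy_k([-j,0])$ is a fixed rectifiable curve.

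If a maximizer is not reduced, make infinite every phase which starts at its equilibrium. This gives a reduced maximizer with a zero coupling. Thus, outside a meager set, all maximizers are reduced and have nonzero couplings, and no infinite phase $k$ passes through $x_{k-1}$.

*Step 3: the switching states and the multiplier.* Let $V$ be the value of $(P_\infty)$. It is convex and continuous in $\xi$, and $\mathcal X(w)$ is a subgradient for every maximizer. By Mazur's theorem, $\mathcal X(w)$ is unique for a dense set of data.

The function $V$ is also monotone in $\gamma$. Where it is differentiable, rescaling the controls shows that every maximizer has $\beta=\alpha+2\partial_\gamma V$. So $\beta$ is unique for a dense set of data.

By Lemmas 1 and 4, the diameters of the sets of values of $\mathcal X$ and $\beta$ are upper semicontinuous in $d$. Both dense sets are therefore countable intersections of open sets, hence residual.

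*Step 4: uniqueness.* Take data with all the properties above. Suppose that $w\ne w'$ are maximizers, and let $k$ be the last phase on which they differ. They have the same $x_k$, $p_k(0)$ and $\beta$. By Lemma 5(i), the two phases coincide on their common interval.

We may thus assume $L_k<L_k'$ and $y_k'(-L_k)=x_{k-1}$. By Step 2, $L_k'<\infty$. So $w'$ contains a closed loop, and deleting it leaves an admissible process with the same switching states. By maximality the loop uses no control. By (5), it is then constant and equal to $\bar y_k$, although $w'$ is reduced. ∎

**Theorem 2.** Assume **A1**–**A5** and $\dim X\ge2$. For $d$ in a residual subset of $\mathcal D$, there are a nonempty set $\Sigma$ and constants $c_k$ such that all maximizers of $(P_T)$ satisfy (3) as $T\to\infty$. If $|\Sigma|\ge2$, all regimes in $\Sigma$ are real. With $O(1)$ in place of $c_k+o(1)$, the conclusion holds on an open dense subset of $\mathcal D$.

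*Proof.* Take $d$ as in Proposition 2. If $d_n\to d$ and $T_n\to\infty$, the corresponding maximizers converge to the unique maximizer of $(P_\infty)$. Theorem 1 gives $L_k^n-\theta_kT_n\to c_k$. Taking $d_n=d$ proves (3). Since $d_n$ is arbitrary, $|L_k-\theta_kT-c_k|\le1$ also holds for all data near $d$ and all large $T$. ∎

**Corollary.** Under the same assumptions, for generic data in problem (1), one of $\tau$, $\tau-T/2$ and $T-\tau$ has a finite limit. The second case does not occur in an oscillating regime. If all $K$ regimes in (2) coincide, each $\tau_k/T$ tends to a fraction with denominator $|\Sigma|\le K$.

## 5 From rest to rest

The natural choice $y_0=0$, $\phi_2(y)=-\kappa\|y\|^2$ makes both couplings vanish. It can be treated without genericity. The argument uses decay at the rate of an eigenvalue, as in the work of Foias and Saut [7].

**Theorem 3.** Consider (1) for one of the three equations of section 2.2, with $y_0=0$, $\phi_2=-\kappa\|\cdot\|^2$, $\kappa>0$, and any $\phi_1\in C^2(X)$. Assume that the value $V$ of $(P_\infty)$ exceeds $\phi_1(0)$. Then there are a constant $C$ and a finite set $\Theta$ of numbers $\mu'/(\mu+\mu')$, with $\mu,\mu'$ eigenvalues of $\Lambda$, such that every optimal time satisfies $\operatorname{dist}(\tau,T\Theta)\le C$.

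*Proof.* We first record an estimate. Let $\mu<\mu^+$ be consecutive eigenvalues, and let $v_{j+1}=(e^{-\Lambda}+M_j)v_j+r_j$ for $R\le j<\ell$. Assume that $\|r_j\|\le\delta$, $\|v_\ell\|\le\delta$, and that $\sum\|M_j\|$ is small, depending on $\mu$. Then
$$\|v_j\|\le C\big(e^{-\mu^+(j-R)}\|v_R\|+e^{\mu(\ell-j)}\delta\big). \tag{17}$$
To see this, solve the modes up to $\mu$ backward and the others forward. The resulting Green function is bounded by $C\min(e^{-\mu(j-i)},e^{-\mu^+(j-i)})$. The terms $M_iv_i$ are then absorbed in the supremum norm weighted by the right side of (17).

*The limit process.* Let $G(u_1)=\phi_1(x_1)-\frac\alpha2\|u_1\|^2$, with an infinite first phase. Since $y_0=0$, the number $V$ is the maximum of $G$ on the ball $\|u_1\|^2\le\gamma$. Every process has the deficit
$$D:=V-J=\big(V-G(u_1)\big)+\frac\alpha2\|u_2\|^2+\kappa\|x_2\|^2, \tag{18}$$
which is a sum of nonnegative terms.

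Let $w^n\to w$ be maximizers with $T_n\to\infty$. In the limit, $u_1=u^*$ maximizes $G$, $u_2=0$ and $x_2=0$. Since $V>\phi_1(0)$, both $u^*$ and $x_1$ are nonzero. The identity $\beta u^*=B^*p$ holds on $(-\infty,0)$, so $L_1=\infty$ by **A5**. Also $L_2=\infty$ by (BU).

Let $\mu$ be the largest eigenvalue with $p(t)=O(e^{\mu t})$. Let $\mu'$ be the largest one for which the free solution starting at $x_1$ is $O(e^{-\mu't})$. Both exist. Indeed, the first eigenvalue qualifies, and (BU) excludes decay faster than every exponential. Its coefficient $m$ is square integrable, by **A2**, parabolic smoothing and the exponential decay of the state.

*Upper bound.* Put $\theta=\mu'/(\mu+\mu')$. Truncate $u^*$ at $-\theta T_n$, and use no control in the second phase. Since $\nabla G(u^*)=(\beta-\alpha)u^*$, the value of $G$ changes by $O(e^{-2\mu\theta T_n})$. The state $x_1$ changes by $O(e^{-\mu\theta T_n})$, and the free flow is uniformly Lipschitz near $x_1$, by Lemma 3. As $\mu\theta=\mu'(1-\theta)$, we get
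$$D_n\le Ce^{-2\mu\theta T_n}. \tag{19}$$

*Lower bounds.* Suppose that $\sqrt{D_n}=o(e^{-\mu'L_2^n})$ along a subsequence. Continue the second phase freely up to the next integer duration. By (5) and (18), estimate (17) applies to its state, with the eigenvalue $\mu'$, a large fixed $R$ and $\delta=C\sqrt{D_n}$. In the limit, the free solution decays at the rate of the next eigenvalue, a contradiction. Hence $D_n\ge ce^{-2\mu'L_2^n}$.

Next, let $\tilde p$ be the adjoint associated with $G$ at $u_1^n$. Let $g$ be the restriction of $B^*\tilde p$ to $t<-L_1^n$, where the state is zero. Replace $u_1^n$ by $u_1^n+\varepsilon g$, rescaled to have the same norm. This increases $G$ by at least $\varepsilon\|g\|^2-C\varepsilon^2\|g\|^2$. Therefore $\|g\|^2\le CD_n$.

By (6), $\|\tilde p(-\ell)\|\le C\sqrt{D_n}$ for $\ell=\lceil L_1^n\rceil+1$. Estimate (17) applies to $\tilde p$, thanks to (8) and (11). As before, it gives $D_n\ge ce^{-2\mu L_1^n}$.

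*Conclusion.* Comparison with (19) yields $L_1^n\ge\theta T_n-C$ and $L_2^n\ge(1-\theta)T_n-C$. So $\tau_n=\theta T_n+O(1)$.

Enumerate all the ratios as $\theta^1,\theta^2,\dots$ If the theorem failed, there would be optimal times with $|\tau_n-\theta^iT_n|\ge n$ for all $i\le n$. A convergent subsequence of the maximizers would contradict what we have proved. ∎

## 6 Illustrations

### 6.1 A peak in the middle for the Burgers equation

**Proposition 3.** Consider (1) for equation (7), with any $\nu,\alpha,\gamma>0$. Let $y_0\in H^1_0(0,1)$ satisfy $y_0\le0$ and $y_0\ne0$. Suppose that, for every $y$, the functions $\nabla\phi_1(y)$ and $-\nabla\phi_2(y)$ are nonnegative and nonzero. Then $\tau=T/2+O(1)$. The same holds for all data in a neighborhood in $\mathcal D$.

*Proof.* Consider first the best processes with $L_1=L_2=\infty$. By the multiplier rule and the strong maximum principle, they satisfy $u_1>0>u_2$ almost everywhere in $(-\infty,0)\times\omega$. We show that every other process admissible for $(P_\infty)$ is strictly worse.

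If $L_1<\infty$, make the first phase infinite and keep its control. By comparison, $x_1$ does not decrease. The new process is not among the best, since its control vanishes on a half-line.

If $L_2<\infty$, join the two controls into one function $u$. Use its positive part, up to the peak, for an infinite first phase. Use $\min(u,0)$ for an infinite second phase. The energy does not increase, and neither reward decreases. The new controls cannot both be nonzero almost everywhere, so this process is not among the best either.

It remains to check the couplings. Let $s(x)=\sin\pi x$. Then $|(ys)_x|\le C\|y_x\|_\infty s$. Let $v$ be a free state of one sign, or an adjoint of one sign in reversed time. Testing its equation with $s$ gives
$$\frac{d}{dt}\int|v|s\,dx\ge-\big(\nu\pi^2+C\|y_x\|_\infty\big)\int|v|s\,dx.$$
The function $\|y_x\|_\infty$ is integrable on the relevant half-line, by exponential decay and parabolic smoothing. So the amplitudes $\zeta(y_0)$, $\zeta(x_1)$, $\eta_1$ and $\eta_2$ are nonzero multiples of $s$. Theorem 1 and Lemma 1(iii) conclude, also for nearby data. ∎

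### 6.2 Any number of long phases

Take $\dot y=-\lambda_ky+u$ in $\mathbb R$, with $\phi_k(y)=(-1)^ky$ and $y_0>0$. For any durations, downward induction gives $(-1)^kp_k(0)\in[0,1]$. The contribution of $y_0$ to the reward is therefore nonpositive. Moreover,
$$\sum_k\|p_k\|_{L^2}^2\le\sum_k\frac1{2\lambda_k},$$
with equality only if all phases are infinite.

Hence $\Sigma=\{1,\dots,K\}$, and the couplings $a_k=(-1)^kx_{k-1}$ are negative. By Theorem 1, each phase receives a share of the horizon proportional to $1/\lambda_k$. For $K=2$, equal rates and an inactive budget, (14) becomes
$$\tau=\frac T2+\frac{\log(2\alpha\lambda y_0)}{2\lambda}+o(1).$$

### 6.3 Genericity cannot be dropped

In Theorem 3, take the heat equation $\dot y=y_{xx}+\mathbf 1_\omega u$ on $(0,1)$, with $\omega=(0,1/4)$ and $\phi_1(y)=\int_0^1y\sin2\pi x\,dx$. The control $u^*$ is a positive multiple of $e^{4\pi^2t}\sin2\pi x$ on $\omega$, so $\mu=4\pi^2$. It produces a positive state, so $\mu'=\pi^2$. Therefore $\tau=T/5+O(1)$.

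## References

1. C. Bardos, L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, *Arch. Rational Mech. Anal.* 50 (1973).
2. B. Buffoni, E. Séré, A global condition for quasi-random behavior in a class of conservative systems, *Comm. Pure Appl. Math.* 49 (1996).
3. J. Carr, R. L. Pego, Metastable patterns in solutions of $u_t=\varepsilon^2u_{xx}-f(u)$, *Comm. Pure Appl. Math.* 42 (1989).
4. S. Court, K. Kunisch, L. Pfeiffer, Optimal control for a class of infinite dimensional systems involving an $L^\infty$-term in the cost functional, *ZAMM* 98 (2018); arXiv:1608.08422.
5. S. Court, K. Kunisch, L. Pfeiffer, Hybrid optimal control problems for a class of semilinear parabolic equations, *Discrete Contin. Dyn. Syst. Ser. S* 11 (2018).
6. E. Fernández-Cara, S. Guerrero, O. Yu. Imanuvilov, J.-P. Puel, Local exact controllability of the Navier–Stokes system, *J. Math. Pures Appl.* 83 (2004).
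7. C. Foias, J.-C. Saut, Asymptotic behavior, as $t\to+\infty$, of solutions of Navier–Stokes equations and nonlinear spectral manifolds, *Indiana Univ. Math. J.* 33 (1984).
8. A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.
9. J.-M. Ghidaglia, Some backward uniqueness results, *Nonlinear Anal.* 10 (1986).
10. L. Grüne, M. Schaller, A. Schiela, Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations, *J. Differential Equations* 268 (2020).
11. X.-B. Lin, Using Melnikov's method to solve Šilnikov's problems, *Proc. Roy. Soc. Edinburgh Sect. A* 116 (1990).
12. P. W. Miller, Optimal control of symmetry-breaking dynamics near criticality, arXiv:2607.16188.
13. A. Porretta, E. Zuazua, Long time versus steady state optimal control, *SIAM J. Control Optim.* 51 (2013).
14. S. Smale, An infinite dimensional version of Sard's theorem, *Amer. J. Math.* 87 (1965).
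15. R. Temam, *Navier–Stokes Equations: Theory and Numerical Analysis*, North-Holland, 1977.
16. E. Trélat, X. Zeng, C. Zhang, Global exponential turnpike properties for optimal control of the viscous Burgers equation, arXiv:2607.28042.
17. E. Trélat, E. Zuazua, The turnpike property in finite-dimensional nonlinear optimal control, *J. Differential Equations* 258 (2015).
18. S. Zamorano, Turnpike property for two-dimensional Navier–Stokes equations, *J. Math. Fluid Mech.* 20 (2018).
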